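\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mlow}{\underline{m}}
\newcommand{\tlow}{\underline{\theta}}
\newcommand{\thigh}{\overline{\theta}}
\newcommand{\dbar}{\overline{\delta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp Margin Bounds for Cartel Stability]{Sharp Margin Bounds for Fixed-Share Cartels in Covered Markets with Quality Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note studies a cartel that raises all prices equally in a covered market and relies on Nash reversion. Tastes for quality may have any dimension and any $\rho$-concave distribution with a density, $-1<\rho\le 1$; this includes all log-concave densities. For discount factors $\delta<1/2$, the lowest competitive margin determines the ceiling that incentives put on the overcharge, and the margin of the firm with the tightest constraint, up to an explicit factor that depends only on $\rho$ and $\delta$. The factor is best possible, and no finite factor works for $\delta\ge 1/2$. With tastes uniform on an interval it equals one exactly when $\delta\le 1/3$. This extends and corrects the lowest-margin rule of Bos and Marini (2019).

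\medskip
\noindent\textbf{Keywords:} \textit{Cartel Stability, Vertical Differentiation, Price-Cost Margins, Generalized Concavity.}
\end{abstract}

\maketitle

\section{Introduction}

In this note, we ask how much competitive price-cost margins reveal about the stability of a cartel whose members sell products of different quality. Such firms differ in what they gain by undercutting and in what they lose when the agreement ends. The member that is most tempted limits the price increase of all. Identifying that member seems to require knowledge of demand far away from competitive prices, so a criterion based on margins alone is valuable.

The early literature related the temptation to quality. In duopoly models, H\"ackner (1994) found the high-quality firm more inclined to defect and Symeonidis (1999) the low-quality firm. The work closest to this note is Bos and Marini (2019). They take $n$ firms in the model of Mussa and Rosen (1978), with uniform tastes, a covered market and market shares fixed at competitive levels. Their Proposition 1 asserts that a lower competitive margin means a tighter incentive constraint.\footnote{They state the result for the slack in the constraints, but their proof compares critical discount factors. We use the latter comparison throughout.} On the basis of a piecewise uniform duopoly, they suggest that this may extend to other distributions. Later contributions study cartel formation (Bos, Marini and Saulle, 2020), quality segments (Bos and Marini, 2022) and quality-anchored buyers (Bos, Cesi and Marini, 2025). We know of no treatment of the margin rule for general tastes. Moreover, its derivation presumes that a defector leaves its neighbors with positive sales, and we show that the rule can be false when this is not so.

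In the following, we keep the covered market, the fixed shares and Nash reversion. We allow all deviations, any number of quality dimensions, and any $\rho$-concave taste distribution with a density, where $-1<\rho\le1$. For discount factors $\delta<1/2$, the ceiling on the overcharge lies between two explicit multiples of the lowest margin. The firm with the tightest constraint has a margin of at most $K(\delta)$ times the lowest one. The constants depend on the market only through $\rho$, and none can be improved. For tastes uniform on an interval, $K(\delta)=1$ exactly when $\delta\le1/3$. For log-concave tastes, $K(\delta)\to3$ as $\delta\to0$. For $\delta\ge1/2$ no finite factor exists.

Two further results concern one-dimensional quality. Among log-concave densities, the exact ranking by margins holds in all duopolies if and only if the density is symmetric. With three or more firms only the uniform density guarantees it, and then only for small overcharges. Finally, with uniform tastes, the lowest-quality firm is the most tempted at every overcharge that keeps the market covered, provided no quality step costs more than the lowest-valuation buyer would pay for it.

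The concavity of demand that we use is due to Caplin and Nalebuff (1991). Anderson and Renault (2003) use $\rho$-concavity to bound surplus in Cournot markets, and Weyl and Fabinger (2013) stress the role of demand curvature in pricing. Deviations that capture the whole market, and the thresholds $1/3$ and $1/2$, are known from the symmetric Hotelling duopoly (Chang, 1991; see also Ross, 1992). The step added here is to bound a defector's gain from below by combining the concavity of its \emph{rivals'} demands with their first-order conditions.

Section 2 sets up the model and Section 3 gives the results. Section 4 offers concluding remarks. The uncovered market and two proofs are treated in the appendices.

\section{Model}

Firms $i\in N=\{1,\dots,n\}$, $n\ge2$, simultaneously choose nonnegative prices in each of infinitely many periods. They observe past prices and share a discount factor $\delta\in(0,1)$. Firm $i$ has unit cost $c_i>0$ and sells one product with quality vector $v_i\in\R^\ell$. The vectors $v_i$ are distinct.

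There is a unit mass of consumers, whose tastes $\theta\in\R^\ell$ follow a distribution $P$ with a density. A consumer buys at most one unit. She obtains $\theta\cdot v_i-p_i$ from product $i$ and $0$ from not buying, and she buys when indifferent.

Fix $\rho\in(-1,1]$ and put
\[
\lambda(z)=\frac{z^\rho-1}{\rho}\quad(z>0),\qquad h(u)=1-(1-\rho u)_+^{1/\rho}\quad(u\ge0).
\]
For $\rho=0$ these are read as $\lambda(z)=\ln z$ and $h(u)=1-e^{-u}$. The function $\lambda$ is increasing, and $\lambda(z)\le z-1$. The function $h$ is concave and nondecreasing, with $h(0)=0$, $h(u)\le u$ and $h(\infty)=1$. Its inverse on $[0,1)$ is $s\mapsto-\lambda(1-s)$.

\begin{assumption}\label{A1}
$P$ is $\rho$-concave: for convex sets $X,Y$ of positive probability and $\alpha\in[0,1]$,
\[
\lambda\big(P((1-\alpha)X+\alpha Y)\big)\ge(1-\alpha)\lambda(P(X))+\alpha\lambda(P(Y)).
\]
\end{assumption}

The theorem of Pr\'ekopa (1973), Borell (1975) and Brascamp and Lieb (1976) gives a sufficient condition. Suppose that the density $f$ is positive exactly on a convex set and that $f^\gamma/\gamma$ is concave there, where $\gamma>-1/\ell$. Then the inequality holds with $\rho=\gamma/(1+\ell\gamma)$. The limiting cases are included: log-concave densities ($\gamma=0$) give $\rho=0$, and uniform densities on convex bodies ($\gamma=\infty$) give $\rho=1/\ell$.

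\begin{assumption}\label{A2}
The one-shot game has a pure Nash equilibrium $p^*$ at which every firm has sales $q_i>0$ and
\[
\bar t\equiv\inf_{\theta\in\operatorname{supp}P}\ \max_{i\in N}\,(\theta\cdot v_i-p_i^*)>0 .
\]
\end{assumption}

Both assumptions are maintained throughout. The setting of Bos and Marini (2019) is the case $\ell=\rho=1$. Write $m_i=p_i^*-c_i$ for the competitive margin and $\mlow=\min_i m_i$. Let
\[
D_i(p)=P\{\theta:\ \theta\cdot v_i-p_i\ge\theta\cdot v_j-p_j\text{ for all }j\}.
\]
Ties have probability zero, so the $D_i$ are continuous and sum to one. They do not change when all prices rise equally. The sales of firm $i$ never exceed $D_i(p)$, and they equal $D_i(p)$ when $p\le p^*+\bar t\one$, where $\one=(1,\dots,1)$.

\begin{lemma}\label{L1}
The functions $D_i$ are continuously differentiable near $p^*$. For $i\ne j$, the derivatives $w_{ij}=\partial D_i(p^*)/\partial p_j$ satisfy $w_{ij}=w_{ji}\ge0$, and
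\begin{equation}\label{foc}
q_i=m_i\sum_{j\ne i}w_{ij}.
\end{equation}
In particular $m_i>0$. Whenever $D_j(p)>0$,
\begin{equation}\label{tangent}
\lambda\big(D_j(p)/q_j\big)\le \nabla D_j(p^*)\cdot(p-p^*)/q_j .
\end{equation}
\end{lemma}

\begin{proof}
The inequalities defining $D_j$ are linear in $(\theta,p)$. As in Caplin and Nalebuff (1991), Assumption \ref{A1} therefore makes $\lambda\circ D_j$ concave on the convex set $\{D_j>0\}$.

Near $p^*$ all $D_j$ are positive. Hence each has one-sided directional derivatives that are concave in the direction. These derivatives sum to zero over $j$, so each is also convex in the direction, and thus linear. A concave function with linear directional derivatives on an open set is continuously differentiable there (Rockafellar, 1970, Theorems 25.2 and 25.5). This gives the first claim. Inequality \eqref{tangent} is the tangent bound for the concave function $\lambda(D_j/q_j)$.

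By dominated convergence, $-(D_1,\dots,D_n)$ is the gradient of
\[
p\mapsto\int\Big[\max_j(\theta\cdot v_j-p_j)-\max_j\theta\cdot v_j\Big]\,dP ,
\]
so $w_{ij}=w_{ji}$. Clearly $w_{ij}\ge0$. Invariance under equal price changes gives $\partial D_i(p^*)/\partial p_i=-\sum_{j\ne i}w_{ij}$. No firm makes a loss in equilibrium, so $p_i^*\ge c_i>0$, and \eqref{foc} is the first-order condition.
\end{proof}

We speak of a \emph{vertical market} if $\ell=1$, $0<v_1<\dots<v_n$, $c_1\le\dots\le c_n$, and tastes have support $[\tlow,\thigh]\subset\R_{++}$ with a density $f$ that is continuous and positive in the interior. Let $F$ be the distribution function, $\Delta_k=v_{k+1}-v_k$ and $\theta_k=(p^*_{k+1}-p_k^*)/\Delta_k$. Then $\tlow<\theta_1<\dots<\theta_{n-1}<\thigh$. Also $w_{k,k+1}=f(\theta_k)/\Delta_k$, and $w_{ij}=0$ for nonadjacent firms. At $p^*$, product $i$ falls short of the best offer for consumer $\theta$ by
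\begin{equation}\label{psi}
\psi_i(\theta)=\sum_{k=i}^{n-1}\Delta_k(\theta-\theta_k)_++\sum_{k=1}^{i-1}\Delta_k(\theta_k-\theta)_+ .
\end{equation}
After a unilateral price cut $x\ge0$, firm $i$ thus serves the consumers with $\psi_i(\theta)\le x$.

\section{Sustainability of Collusion}

The cartel charges $p^*+t\one$ for some \emph{overcharge} $t\in(0,\bar t\,]$. This keeps the market covered and all shares unchanged. In a vertical market no other price increase does so (Bos and Marini, 2019). Any deviation is followed by $p^*$ forever. The incentive compatibility constraint (ICC) of firm $i$ is
\begin{equation}\label{icc}
\pi_i^c\ge(1-\delta)\pi_i^d+\delta\pi_i^*,
\end{equation}
where $\pi_i^c=(m_i+t)q_i$, $\pi_i^*=m_iq_i$, and $\pi_i^d$ is the best deviation profit.

An example shows why deviations need care. Let tastes be uniform on $[7,14]$, with $v=(11,21,23)$ and $c=(1,86,107)$. Then
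\[
p^*=(11,91,113),\qquad m=(10,5,6),\qquad q=(\tfrac17,\tfrac37,\tfrac37),\qquad\bar t=66 .
\]
Take $t=60$. By cutting its price by $30$, firm 1 earns $160/7$, against $\pi_1^c=70/7$ and $\pi_1^*=10/7$. Its ICC therefore fails for $\delta<3/5$. Firms 2 and 3 can at best win the whole market at their collusive price, so their ICCs hold for $\delta\ge4/7$. For $4/7\le\delta<3/5$, the only firm that wants to defect is the one with the \emph{highest} margin. The formula $t/(t+4m_i)$ of Bos and Marini (2019) for the critical discount factor misses this, because it credits firm 2 with sales of three times the whole market.

To handle all deviations, let $e_i$ be the $i$th unit vector and put $g_i(x)=D_i(p^*-xe_i)/q_i$. This function is continuous and nondecreasing, with $g_i(0)=1$, $g_i'(0)=1/m_i$ and $g_i(\infty)=1/q_i$. For $1\le z<1/q_i$, let $x_i(z)$ be the smallest $x\ge0$ with $g_i(x)=z$, and define
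\[
L_i(z)=z\,x_i(z)-m_i(z-1),\qquad H_i(t)=\sup_{1\le z<1/q_i}\{tz-L_i(z)\}\quad(t\ge0).
\]
Thus $q_iL_i(z)$ is the profit that firm $i$ would give up at $p^*$ in order to multiply its sales by $z$. We compare $L_i$ with the functions
\[
a(z)=z\lambda(z)-z+1,\qquad b(z,r)=-rz\,\lambda\Big(1-\frac{z-1}{r}\Big)-z+1 .
\]
Since $a(1)=0$ and $a'=(1+\rho)\lambda$, the function $a$ is convex and positive except at $z=1$. Finally, let
\[
r_i=\min\{m_j/m_i:\ j\ne i,\ w_{ij}>0\}
\]
be the lowest margin among the direct competitors of firm $i$, relative to its own.

\begin{lemma}\label{L2}
For every firm $i$:

\textup{(i)} $(m_i-x)g_i(x)\le m_i$ for all real $x$. Moreover, $x_i(z)\ge m_i\lambda(z)$ and $L_i(z)\ge m_ia(z)$ for $1\le z<1/q_i$.

\textup{(ii)} If $0<r\le r_i$, then $1+r\le1/q_i$ and $L_i(z)\le m_ib(z,r)$ for $1\le z<1+r$.
\end{lemma}

\begin{proof}
(i) If $z=g_i(x)>0$, then \eqref{foc} and \eqref{tangent} give $x\ge m_i\lambda(z)$. Hence $(m_i-x)z\le m_i(1-a(z))\le m_i$, and the claims follow.

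(ii) Let firm $i$ cut its price by $x\ge0$, and take a rival $j$ with $w_{ij}>0$. By \eqref{tangent} and $w_{ji}=w_{ij}$, this rival loses sales of at least
\[
q_j\,h(xw_{ij}/q_j).
\]
The bound also holds if its sales drop to zero, because $h\le1$. The rival's first-order condition gives $q_j\ge m_jw_{ij}\ge rm_iw_{ij}$. Since $h$ is concave with $h(0)=0$, the map $y\mapsto yh(u/y)$ is nondecreasing. The loss of firm $j$ is therefore at least $rm_iw_{ij}h(x/(rm_i))$.

No rival gains sales, and all lost sales go to firm $i$. Summing over $j$ and using \eqref{foc},
\[
g_i(x)\ge1+r\,h\Big(\frac{x}{rm_i}\Big).
\]
Letting $x\to\infty$ gives $1+r\le1/q_i$. Inverting $h$ gives $x_i(z)\le-rm_i\lambda(1-(z-1)/r)$ for $z<1+r$, which is the bound on $L_i$.
\end{proof}

From now on write $\beta=1/(1-\delta)$. With the convention $\inf\emptyset=\infty$, define
\begin{gather*}
T_i(\delta)=\inf_{\beta<z<1/q_i}\frac{L_i(z)}{z-\beta},\qquad
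A(\delta)=\inf_{z>\beta}\frac{a(z)}{z-\beta},\\
B(\delta,r)=\inf_{\beta<z<1+r}\frac{b(z,r)}{z-\beta},\qquad
K(\delta)=\frac{B(\delta,1)}{A(\delta)} .
\end{gather*}
Convexity gives $A(\delta)\ge a'(\beta)>0$. The factor $K(\delta)$ is finite exactly when $\delta<1/2$. The functions $A$, $B$ and $K$ depend on the market only through $\rho$.

\begin{lemma}\label{L3}
Let $\dbar_i(t)=1-t/H_i(t)$ for $t>0$. This function is continuous and strictly increasing, with limits $0$ as $t\to0$ and $1-q_i$ as $t\to\infty$. For $0<t\le\bar t$,
\[
\text{the ICC of firm $i$ holds}\iff\delta\ge\dbar_i(t)\iff t\le T_i(\delta).
\]
\end{lemma}

\begin{proof}
We have $(m_i+t-x_i(z))z=m_i+tz-L_i(z)$. Also, a cut with $g_i(x)\ge z$ satisfies $x\ge x_i(z)$. Therefore
\begin{equation}\label{H}
m_i+H_i(t)=\sup_{x\ge0}\,(m_i+t-x)g_i(x),
\end{equation}
where cuts that win the whole market are covered by letting $z\to1/q_i$.

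For $t\le\bar t$, undercutting the collusive price by $x\ge0$ yields the profit $q_i(m_i+t-x)g_i(x)$. Cuts that would make the price negative yield a loss and do not affect the supremum. A price increase ($x<0$) yields at most $q_i(m_i+t)$, by Lemma \ref{L2}(i) and $g_i(x)\le1$. Hence $\pi_i^d=q_i(m_i+H_i(t))$, and \eqref{icc} becomes $H_i(t)\le\beta t$, that is, $\delta\ge\dbar_i(t)$.

For any $t>0$, the inequality $H_i(t)\le\beta t$ says that $t(z-\beta)\le L_i(z)$ for all $z$. As $L_i\ge0$, this is equivalent to $t\le T_i(\delta)$.

The maximand in \eqref{H} has slope $t/m_i>0$ at $x=0$, so $H_i(t)>t$. Lemma \ref{L2}(i) gives $T_i(\delta)\ge m_iA(\delta)>0$ for every $\delta$, so $H_i(t)/t\to1$ as $t\to0$. The function $H_i$ is finite and convex with $H_i(0)=0$, and by the last two facts it is not linear on any interval $[0,t]$. Thus $H_i(t)/t$ is continuous and strictly increasing. By the definition of $H_i$, it tends to $1/q_i$.
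\end{proof}

So $\dbar_i(t)$ is the critical discount factor of firm $i$, and its inverse $T_i(\delta)$ is the highest overcharge that the firm tolerates. Put $T(\delta)=\min_iT_i(\delta)$. The largest sustainable overcharge in a covered market is $\min\{T(\delta),\bar t\,\}$. We say that firm $j$ has the \emph{tightest constraint} if $T_j(\delta)=T(\delta)<\infty$. The next lemma serves to construct examples.

\begin{lemma}\label{L4}
Take a $\rho$-concave distribution on a compact interval, with a density that is continuous and positive in the interior. Take interior points $\theta_1<\dots<\theta_{n-1}$, gaps $\Delta_1,\dots,\Delta_{n-1}>0$ and a number $\tau>0$. After a common translation of the distribution and the points, these data come from a vertical market with $\bar t>\tau$. The shares $q_i$, margins $m_i$ and functions $g_i$ depend neither on the translation nor on $\tau$.
\end{lemma}

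\begin{proof}
The data determine $q_i$ and $w_{ij}$. They then determine $m_i$ through \eqref{foc} and $g_i$ through \eqref{psi}. All of these are invariant under translation. Set $p_1^*=1+m_1$, $p^*_{k+1}=p_k^*+\theta_k\Delta_k$ and $c_i=p_i^*-m_i$. Then $c_1=1$ and
\begin{equation}\label{costs}
c_{k+1}-c_k=\theta_k\Delta_k-(m_{k+1}-m_k).
\end{equation}
A large translation makes these differences and $\tlow$ positive. A large $v_1$ then gives $\bar t=\tlow v_1-p_1^*>\tau$. The proof of Lemma \ref{L2}(i) uses equilibrium only through \eqref{foc}, so its first inequality shows that $p^*$ is a Nash equilibrium.
\end{proof}

We can now state the main result.

\begin{proposition}\label{P1}
Let Assumptions \ref{A1} and \ref{A2} hold.

\textup{(i)} For every $\delta\in(0,1)$ and every firm $i$,
\[
A(\delta)\,m_i\le T_i(\delta)\le B(\delta,r_i)\,m_i .
\]
In particular, $m_j/m_i>B(\delta,r_i)/A(\delta)$ implies $T_i(\delta)<T_j(\delta)$.

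\textup{(ii)} If $\delta<1/2$ and firm $j$ has the tightest constraint, then
\[
A(\delta)\,\mlow\le T(\delta)\le B(\delta,1)\,\mlow\qquad\text{and}\qquad m_j\le K(\delta)\,\mlow .
\]
Such a firm always exists when $\delta<1/2$.

\textup{(iii)} For every $\rho\in(-1,1]$ and $\delta<1/2$, the three constants in \textup{(ii)} are best possible, even among three-firm vertical markets with $T(\delta)<\bar t$. For every $\rho\in(-1,1]$ and $\delta\ge1/2$, both $T(\delta)/\mlow$ and $m_j/\mlow$ are unbounded among such markets.
\end{proposition}

\begin{proof}
Part (i) follows by dividing the bounds of Lemma \ref{L2} by $z-\beta$ and taking infima.

For (ii), a firm $i$ with $m_i=\mlow$ has $r_i\ge1$. Lemma \ref{L2}(ii) with $r=1$ gives $T_i\le B(\delta,1)\mlow<\infty$. Hence some firm $j$ has the tightest constraint, and any such firm satisfies
\[
A(\delta)\mlow\le A(\delta)m_j\le T_j=T\le B(\delta,1)\mlow .
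\]

Turning to (iii), let $G$ be the distribution function that is symmetric about zero and satisfies $G(y)=\frac12(1+h(y))$ for $y\ge0$. Its density is $\frac12(1-\rho|y|)^{1/\rho-1}$ on $\{\rho|y|<1\}$, or $\frac12e^{-|y|}$ if $\rho=0$. Also $G^{-1}(s)=\lambda(2s)$ for $0<s\le1/2$. For small $\eps>0$, condition this distribution on the compact interval $\{\eps^2\le G\le1-\eps^2\}$. The result is $\rho$-concave, by the criterion of Section 2 with $\gamma=\rho/(1-\rho)$.

Fix $\kappa\ge1$ and apply Lemma \ref{L4} to
\[
\theta_1=\lambda(2\eps),\qquad\theta_2=0,\qquad\Delta_1=\kappa(2\eps)^{-\rho},\qquad\Delta_2=1 .
\]
We compute before translating. Up to the common factor $1/(1-2\eps^2)$,
\[
q=\big(\eps-\eps^2,\ \tfrac12-\eps,\ \tfrac12-\eps^2\big),\qquad w_{12}=\eps/\kappa,\qquad w_{23}=\tfrac12 .
\]
By \eqref{foc},
\[
m_1=\kappa(1-\eps),\qquad m_2=\frac{1-2\eps}{1+2\eps/\kappa},\qquad m_3=1-2\eps^2 .
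\]
Thus $m_2,m_3<1$, and $\mlow\to1$ as $\eps\to0$.

Consider the bottom firm first. Fix $z>\beta$ and put $z_\eps=\eps+(1-\eps)z$. To multiply its sales by $z$, firm 1 must attract all types up to $G^{-1}(\eps z_\eps)$. For small $\eps$ this type lies below $\theta_2$, so \eqref{psi} gives
\[
x_1(z)=\Delta_1\big[\lambda(2\eps z_\eps)-\lambda(2\eps)\big]=\kappa\lambda(z_\eps).
\]
Hence $L_1(z)\to\kappa a(z)$. As $z$ was arbitrary, $\limsup T_1\le\kappa A(\delta)$. Together with (i),
\begin{equation}\label{T1}
T_1\to\kappa A(\delta).
\end{equation}

Next take $i\in\{2,3\}$. After a cut $x$, firm 2 serves no type above $x$ and firm 3 no type below $-x$. In both cases $g_i(x)\le(1+h(x))/(1-2\eps)$. Suppose that $T_i<M<\infty$ along a sequence $\eps\to0$. Since $m_i<1$, each of these markets has some $z>\beta$ and $x=x_i(z)$ with
\[
zx-z+1\le M(z-\beta),\qquad z\le\frac{1+h(x)}{1-2\eps}.
\]
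These pairs are bounded. A limit point $(z,x)$ satisfies
\[
zx-z+1\le M(z-\beta),\qquad\beta\le z\le1+h(x)\le2 .
\]
Since $x\ge h(x)\ge z-1$, we have $zx-z+1\ge(z-1)^2>0$, and so $z>\beta$. For $\beta<z'<z$ we have $h(x)>z'-1$. This gives $x\ge-\lambda(2-z')$ and hence $b(z',1)\le z'x-z'+1$. Letting $z'\to z$ yields $B(\delta,1)\le M$. We have shown that
\begin{equation}\label{T23}
\liminf T_i\ge B(\delta,1)\qquad(i=2,3),
\end{equation}
including when $B(\delta,1)=\infty$.

It remains to choose $\kappa$ in \eqref{T1} and \eqref{T23}. Let $\delta<1/2$. With (ii), the choice $\kappa=1$ gives $T/\mlow\to A(\delta)$, and any $\kappa>K(\delta)$ gives $T/\mlow\to B(\delta,1)$. If $K(\delta)=1$, the bound on $m_j$ is trivially sharp. Otherwise take $1\le\kappa<K(\delta)$. For small $\eps$, firm 1 alone then has the tightest constraint, and $m_1/\mlow\to\kappa$. If $\delta\ge1/2$, this last conclusion holds for every $\kappa\ge1$, and $T/\mlow\to\kappa A(\delta)$. In each case $T$ is finite for small $\eps$, so Lemma \ref{L4} lets us arrange $\bar t>T$.
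\end{proof}

The two sides of the bound have different sources. A firm with a high margin faces unresponsive demand, and concavity limits how fast a price cut can expand its sales. It therefore tolerates a high overcharge. The firm with the lowest margin faces responsive demand, but this tempts it only if its rivals have enough customers to lose. Their higher margins ensure that it can double its sales, and in general no more. The prospect of doubling sales rules out large overcharges precisely when $\delta<1/2$.

The constants take a simple form in two cases.

\begin{corollary}\label{C1}
\textup{(i)} For tastes uniform on an interval, where $\rho=1$, we have $A(\delta)=4\delta/(1-\delta)$ and
\[
K(\delta)=\begin{cases}1,&0<\delta\le1/3,\\[2pt] \dfrac{(1-\delta)^2}{4\delta(1-2\delta)},&1/3<\delta<1/2 .\end{cases}
\]
The firms with the tightest constraint are those with the lowest margin, in every such market, if and only if $\delta\le1/3$. Moreover, $m_i<m_j$ implies $T_i(\delta)<T_j(\delta)$ whenever $\delta\le r_i/(2+r_i)$.

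\textup{(ii)} For every $\rho\in(-1,1]$, as $\delta\to0$,
\[
A(\delta)\sim2(1+\rho)\delta,\qquad B(\delta,1)\sim2(3-\rho)\delta,\qquad K(\delta)\to\frac{3-\rho}{1+\rho}.
\]
\end{corollary}

\begin{proof}
(i) For $\rho=1$, $a(z)=b(z,r)=(z-1)^2$. The ratio $(z-1)^2/(z-\beta)$ decreases until $z=2\beta-1$, where it has its minimum $4(\beta-1)$. So $A(\delta)=4(\beta-1)$, and $B(\delta,r)=A(\delta)$ when $2\beta-1\le1+r$, that is, when $\delta\le r/(2+r)$. For $1/3<\delta<1/2$ we get $B(\delta,1)=1/(2-\beta)>A(\delta)$. The claims now follow from Proposition \ref{P1} and its proof, in which the examples are uniform when $\rho=1$.

(ii) As $z\to1$, we have $a(z)\sim\frac{1+\rho}{2}(z-1)^2$ and $b(z,1)\sim\frac{3-\rho}{2}(z-1)^2$. Also $b(z,1)\ge(z-1)^2\ge a(z)$. For fixed $\eta>0$, convexity of $a$ shows that both ratios being minimized are at least $a(1+\eta)/\eta>0$ on $z\ge1+\eta$. At $z=2\beta-1$ they are $O(\delta)$. Only $z$ near $1$ therefore matters as $\delta\to0$, and the minimization in (i) gives the result.
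\end{proof}

An upper bound proportional to the lowest margin survives harsher punishments and overcharges that vary over time.

\begin{corollary}\label{C2}
Let $\delta<1/2$. Consider any subgame perfect equilibrium whose path is $p^*+t_\nu\one$ in periods $\nu=1,2,\dots$, with $0\le t_\nu\le\bar t$. Then, for all $\nu$,
\[
t_\nu\le\mlow\,\inf_{\beta<z<2}\frac{b(z,1)+\beta-1}{z-\beta}.
\]
\end{corollary}

\begin{proof}
Let $\hat t=\sup_\nu t_\nu$ and $m_i=\mlow$. Firm $i$ can deviate in period $\nu$ and price at cost afterwards. Hence $(1-\delta)(m_i+H_i(t_\nu))\le m_i+\hat t$. By continuity the same holds with $\hat t$ in place of $t_\nu$. Thus $\hat t(z-\beta)\le L_i(z)+(\beta-1)m_i$ for all $z$, and Lemma \ref{L2}(ii) applies with $r=1$.
\end{proof}

Proposition \ref{P1} is sharp for the class of all $\rho$-concave distributions. Particular distributions might still allow an exact ranking. Say that the \emph{margin rule holds at $t$} if $m_i<m_j$ implies $\dbar_i(t)>\dbar_j(t)$ for all $i,j$. The next result, proved in Appendix 2, determines which log-concave densities have this property.

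\begin{proposition}\label{P2}
Let $f$ be a log-concave density whose support is a compact interval. Consider all $n$-firm vertical markets whose taste density is a translate of $f$.

\textup{(i)} For $n=2$, the margin rule holds in all these markets at all $t\in(0,\bar t\,]$ if and only if $f$ is symmetric.

\textup{(ii)} For $n\ge3$, it holds in each of these markets at all sufficiently small $t$ if and only if $f$ is uniform. For no $f$ does it hold in all these markets at all $t\in(0,\bar t\,]$.
\end{proposition}

Bos and Marini (2019) deduce from their rule that the lowest-quality firm is the most tempted when cost differences are small enough. Although the rule can fail, this conclusion is correct. Appendix 3 proves it with an explicit threshold.

\begin{proposition}\label{P3}
In a vertical market with uniform tastes, suppose that
\[
c_{k+1}-c_k\le\tlow\,(v_{k+1}-v_k)\qquad(k=1,\dots,n-1).
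\]
Then $\dbar_1(t)>\dbar_j(t)$ for all $j\ge2$ and $t\in(0,\bar t\,]$. For every $\eta>0$, the statement becomes false if $\tlow$ is replaced by $(1+\eta)\tlow$ in the condition.
\end{proposition}

We end this section with the possibility that the cartel prices some consumers out of the market. Appendix 1 shows that, in vertical markets with a log-concave density, $T_i(\delta)$ still bounds the price increase of firm $i$ under fixed market shares, however many consumers leave.

\section{Conclusion}

We have studied cartels that raise all prices equally in a covered market with $\rho$-concave tastes and that rely on Nash reversion. For $\delta<1/2$, the lowest competitive margin determines both the ceiling on the overcharge and the margin of the most tempted firm up to the sharp factor $K(\delta)$. This factor is independent of the number of firms, their costs and their qualities. It equals one for tastes uniform on an interval and $\delta\le1/3$. For $\delta\ge1/2$, the lowest margin still bounds the ceiling from below, but no longer from above. We have not treated agreements that reallocate market shares, nor ranked the constraints in an uncovered market.

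\section{Appendix 1: Agreements that Uncover the Market}

For a log-concave density $f$ on an interval, put $R=F/f$ and $S=(1-F)/f$ in the interior. Then $R$ is nondecreasing and $S$ is nonincreasing (Bagnoli and Bergstrom, 2005). Since $\ln f$ is concave, $R$, $S$ and $1/f$ are locally Lipschitz.

\begin{proposition}\label{P4}
Consider a vertical market with a log-concave density. Suppose that prices $p_i^*+t_i$ give each firm $i$ sales $sq_i$, where $0<s<1$, and are sustainable by Nash reversion. Then
\[
\bar t<t_1\le\dots\le t_n\qquad\text{and}\qquad t_i\le T_i(\delta)\text{ for all }i .
\]
In particular, no such agreement exists if $T(\delta)\le\bar t$.
\end{proposition}

\begin{proof}
Define $\phi$ on $[\tlow,\thigh]$ by $1-F(\phi(\theta))=s(1-F(\theta))$. This map is increasing, satisfies $\phi(\theta)\ge\theta$, and sends an interval of mass $u$ to one of mass $su$. Moreover, $\phi'(\theta)=S(\phi(\theta))/S(\theta)\le1$.

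Under the agreement the buyers are the types above $\phi(\tlow)$, and the marginal consumers are the $\phi(\theta_k)$. Hence $p_1^*+t_1=\phi(\tlow)v_1>\tlow v_1$, which gives $t_1>\bar t$. Also $t_{k+1}-t_k=\Delta_k(\phi(\theta_k)-\theta_k)\ge0$.

At the collusive prices, the shortfall of product $i$ for buyer $\phi(\theta)$ is \eqref{psi} with $\phi(\theta)$ and $\phi(\theta_k)$ in place of $\theta$ and $\theta_k$. Since $0\le\phi'\le1$, it is at most $\psi_i(\theta)$. A cut $x\ge0$ thus gives firm $i$ sales of at least $sq_ig_i(x)$. By \eqref{H}, its ICC implies
\[
s(m_i+t_i)\ge(1-\delta)s\big(m_i+H_i(t_i)\big)+\delta m_i .
\]
As $s<1$, this gives $H_i(t_i)\le\beta t_i$. By the proof of Lemma \ref{L3}, $t_i\le T_i(\delta)$.
\end{proof}

\section{Appendix 2: Distributions with an Exact Ranking}

This appendix proves Proposition \ref{P2}. We use Lemmas \ref{L1}--\ref{L4} with $\rho=0$ unless stated otherwise.

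Let $\theta=F^{-1}(zq_1)$. While this type lies in the competitive segment of firm 2, we have $x_1(z)=\Delta_1(\theta-\theta_1)$. Since $m_1=\Delta_1R(\theta_1)$,
\begin{equation}\label{Lprime}
L_1'(z)=\Delta_1\big[\theta-\theta_1+R(\theta)-R(\theta_1)\big].
\end{equation}
Likewise $m_n=\Delta_{n-1}S(\theta_{n-1})$. While $\theta=F^{-1}(1-zq_n)$ lies in the segment of firm $n-1$,
\begin{equation}\label{Lprime2}
L_n'(z)=\Delta_{n-1}\big[\theta_{n-1}-\theta+S(\theta)-S(\theta_{n-1})\big].
\end{equation}

\begin{proof}[Proof of \textup{(i)}]
Write $w=w_{12}$, so that $m_i=q_i/w$. Thus $m_1<m_2$ exactly when $\theta_1$ is below the median. A cut $x$ gains firm 1 the mass $\sigma_1(x)=F(\theta_1+x/\Delta_1)-F(\theta_1)$, and firm 2 the mass $\sigma_2(x)=F(\theta_1)-F(\theta_1-x/\Delta_1)$. By \eqref{H},
\begin{equation}\label{duo}
H_i(t)-t=\max_{x\ge0}\Big\{(t-x)\frac{\sigma_i(x)}{q_i}+\frac{\sigma_i(x)}{w}-x\Big\}.
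\end{equation}

Let $f$ be symmetric and $m_1<m_2$; the other case is its mirror image. The density is nonincreasing in the distance from the median, and $\theta_1$ lies below the median. Therefore $\sigma_2(x)\le\sigma_1(x)$ and $\sigma_2(x)\le wx$. The maximum in \eqref{duo} is positive, so a maximizer for firm 2 has $x<t$ and $\sigma_2(x)>0$. Since $q_1<q_2$, the same $x$ gives firm 1 a strictly larger value. Hence $\dbar_1(t)>\dbar_2(t)$.

Conversely, suppose the rule always holds, and fix $\Delta_1$ and $t>0$. By Lemma \ref{L4}, $H_1(t)-H_2(t)$ is positive when $\theta_1$ is below the median and negative when it is above. In \eqref{duo} we may restrict $x$ to $[0,\Delta_1(\thigh-\tlow)]$, so this difference is continuous in $\theta_1$. When $\theta_1$ is the median, we thus have $H_1(t)=H_2(t)$ for every $t\ge0$.

By \eqref{Lprime} and \eqref{Lprime2}, each $L_i$ is convex and nondecreasing. Hence $L_i(z)=\max_{t\ge0}\{tz-H_i(t)\}$, with the maximum attained at $t=L_i'(z)$. At the median this gives $L_1=L_2$ on $[1,2)$. As $m_1=m_2$, it follows that $x_1=x_2$, that is,
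\[
F^{-1}(z/2)-\theta_1=\theta_1-F^{-1}(1-z/2)\qquad(1\le z<2).
\]
So $f$ is symmetric.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
If $f$ is uniform, Lemma \ref{L2} with $\rho=1$ gives $L_i(z)\ge m_i(z-1)^2$, with equality for $z<1+r_i$. For $t<2\mlow$ we have $t/(2m_i)<r_i$, so $H_i(t)=t+t^2/(4m_i)$ and $\dbar_i(t)=t/(t+4m_i)$. This is the formula of Bos and Marini (2019), and the rule follows.

Conversely, take interior points $\theta_1<\theta_{n-1}$ at which $f$ is differentiable, and place any remaining marginal consumers between them. By \eqref{Lprime} and \eqref{Lprime2}, $L_i(z)\sim\frac12m_i\chi_i(z-1)^2$ as $z\to1$ for $i\in\{1,n\}$, where
\[
\chi_1=1+R'(\theta_1)\ge1,\qquad\chi_n=1-S'(\theta_{n-1})\ge1 .
\]
Since $L_i\ge m_ia$, the values of $z$ with $t(z-1)\ge L_i(z)$ tend to $1$ as $t\to0$. Hence $H_i(t)-t\sim t^2/(2m_i\chi_i)$, and
\[
\dbar_i(t)\sim\frac{t}{2m_i\chi_i}\qquad(t\to0).
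\]

Because $n\ge3$, Lemma \ref{L4} lets us choose $\Delta_1$ and $\Delta_{n-1}$, and so $m_1$ and $m_n$, independently. If $\chi_1\ne\chi_n$, give the firm with the larger $\chi_i$ a slightly smaller margin. The rule then fails at all small $t$. It therefore requires $R'(\theta)=-S'(\theta')$ for all points of differentiability $\theta<\theta'$. Any two such points have a third above both and a fourth below both. So $R'$ and $-S'$ equal one and the same constant almost everywhere. Then $(1/f)'=R'+S'=0$ almost everywhere. As $1/f$ is locally Lipschitz, $f$ is constant.

Finally, for any $f$, choose marginal consumers with $q_1<q_n$ and then gaps with $m_1>m_n$. By Lemma \ref{L3}, $\dbar_1(t)>\dbar_n(t)$ for large $t$, contrary to the rule. Lemma \ref{L4} allows $\bar t>t$.
\end{proof}

\section{Appendix 3: The Lowest-Quality Supplier}

\begin{proof}[Proof of Proposition \ref{P3}]
Here $\rho=1$. Dividing tastes and multiplying qualities by the same constant changes neither utilities nor the cost condition, so let $\thigh-\tlow=1$. Put $y_k=q_1+\dots+q_k$, so that $\theta_k=\tlow+y_k$ for $k<n$. The identity \eqref{costs} and the cost condition give
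\begin{equation}\label{steps}
m_{k+1}-m_k\ge y_k\Delta_k .
\end{equation}
By \eqref{foc}, $m_1=q_1\Delta_1$ and $q_{k+1}\ge m_{k+1}/\Delta_k$. Hence $m_2\ge2m_1$, $q_2\ge2q_1$, and $q_j\ge y_{j-1}$ for $j\ge3$. For all $j\ge2$ we therefore have
\[
m_j\ge m_2\ge2m_1,\qquad q_j\ge2q_1,\qquad y_j\ge3q_1 .
\]

Fix $j\ge2$ and $1<z<1/q_j$. Put $x=x_j(z)$, and recall from Lemma \ref{L2}(i) that $x\ge m_j(z-1)$. By \eqref{psi}, $x_1(z)=\sum_{k}\Delta_k(zq_1-y_k)_+$, so
\begin{equation}\label{Lone}
L_1(z)=m_1(z-1)^2+z\sum_{k=2}^{n-1}\Delta_k(zq_1-y_k)_+ .
\end{equation}
If $z\le3$, the sum vanishes and $L_j(z)-L_1(z)\ge\frac12m_j(z-1)^2$.

Now let $z>3$. For $2\le k<j$ we have $(zq_1-y_k)_+\le y_k(z-3)/3$. By \eqref{steps}, these terms contribute to \eqref{Lone} at most
\[
(m_j-m_2)\frac{z(z-3)}{3}\le\frac12(m_j-m_2)(z-1)^2 .
\]
For the terms with $k\ge j$, note that after the cut $x$ firm $j$ serves an interval of length $zq_j\ge2zq_1$. This interval contains a type of at least $\tlow+2zq_1$, so \eqref{psi} gives
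\[
x\ge\sum_{k=j}^{n-1}\Delta_k(2zq_1-y_k)_+ .
\]
Since $y_k\ge3q_1$, we also have $(zq_1-y_k)_+\le\frac{z-3}{2z-3}(2zq_1-y_k)_+$. Adding up and using $m_1\le m_2/2$,
\[
L_1(z)\le\frac12m_j(z-1)^2+\frac{z-3}{2z-3}\,zx .
\]
As $L_j(z)=zx-m_j(z-1)$ and $x\ge m_j(z-1)$, it follows that
\[
L_j(z)-L_1(z)\ge m_j(z-1)\Big[\frac{z^2}{2z-3}-\frac{z+1}{2}\Big]=\frac{m_j(z-1)(z+3)}{2(2z-3)}\ge\frac{m_j(z-1)}{4}.
\]

In both cases, $L_j(z)-L_1(z)$ is bounded away from zero when $z$ is bounded away from $1$. Since $H_j(t)>t$, a maximizing sequence in the definition of $H_j(t)$ eventually stays away from $z=1$. Its terms are feasible for firm 1 because $q_1<q_j$. Hence $H_1(t)>H_j(t)$, and so $\dbar_1(t)>\dbar_j(t)$.

To see that the threshold cannot be raised, take tastes uniform on $[1,2]$, with $n=3$, $\Delta_1=\Delta_2=1$, $\theta_1=1+2\eps$ and $\theta_2=1+3\eps$. Then $m=(2\eps,\eps/2,1-3\eps)$. By \eqref{costs}, $c_2-c_1=1+7\eps/2$ and $c_3-c_2=13\eps/2$. Both differences are positive, so the construction in Lemma \ref{L4} needs no translation. Both are at most $1+\eta$ when $\eps$ is small. Yet $m_2<m_1$, so Proposition \ref{P2}(ii) gives $\dbar_2(t)>\dbar_1(t)$ for small $t$.
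\end{proof}

\end{document}
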